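# Minimax Rates for Time-varying Nonparametric Regression with tvAR Errors and Bounded Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time-varying regression function $g(t/T,X_t)$ observed with tvAR($p$) errors whose coefficient functions are unknown. The innovations are bounded, symmetric and unimodal, and their density has a sharp edge, as the uniform density does. We determine the minimax rate for $g$ up to constants, for every smoothness of $g$ and of the coefficients, every dimension and every order $p$. The rate for known coefficients is attainable if and only if the coefficients have smoothness at least $\beta/(d+1)$, where $\beta$ is the smoothness of $g$ and $d$ is the dimension of $X_t$. Below this threshold a new rate appears. It is faster than both the usual nonparametric rate and the rate for estimating the coefficients. For densities with a jump, it is also logarithmically faster for $p=1$ than for $p\ge2$.

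## 1. Introduction

Serially correlated regression errors are commonly handled by fitting an error model and filtering the data with it. For stationary nonparametric regression, Xiao et al. (2003), Su and Ullah (2006), Linton and Mammen (2008) and Liu et al. (2010) showed that this lowers the variance of kernel estimators. Building on the theory of local stationarity (Dahlhaus, 1997; Vogt, 2012), Li and Li (2020) studied a three-step procedure of Li and You for the model

$$
Y_t=g(t/T,X_t)+e_t,\qquad e_t-\sum_{k=1}^p\phi_k(t/T)e_{t-k}=\epsilon_t,\qquad t=1,\dots,T. \tag{1.1}
$$

They conclude that the refined estimator of $g$ behaves as if $\phi=(\phi_1,\dots,\phi_p)^\top$ were known. Matsuoka and Torrent (2026) give uniform kernel rates for a related trend model. In this literature the error model affects only constants, and estimating it costs nothing to first order.

We ask whether these two conclusions describe the best possible estimator when the innovations are bounded. Suppose that their density behaves like $y^{\alpha-1}$ at distance $y$ from the ends of its support, with $1\le\alpha<2$. The uniform law has $\alpha=1$.

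With independent errors, such an edge is known to speed up regression (Hall and Van Keilegom, 2009; Meister and Reiß, 2013; Jirak et al., 2014). The closest time series result is due to Gruber and Jirak (2022). They obtain the pointwise minimax rate $T^{-s/(\alpha s+1)}$ for an $s$-smooth coefficient of a directly observed tvAR(1) process with one-sided innovations. Each of these papers has one unknown function. Model (1.1) has two, and an error in $\phi$ blurs the edge that carries the information about $g$. Results on rough nuisance components, such as van de Geer and Muro (2014), concern least squares rates and do not capture this effect.

Let $g$ have smoothness $\beta$ on $[0,1]^D$, where $D=d+1$, and let $\phi$ have smoothness $s$. We prove that the minimax average absolute error for $g$ is of exact order

$$
\delta=\begin{cases}
T^{-\beta/(\alpha\beta+D)}, & s\ge\beta/D,\\[2pt]
\big(T^{(2s+1)/(\alpha s+1)}\big)^{-\beta/(2\beta+D)}, & s<\beta/D,\ (\alpha,p)\ne(1,1),\\[2pt]
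\big(T^{(2s+1)/(s+1)}\log T\big)^{-\beta/(2\beta+D)}, & s<\beta/D,\ \alpha=p=1.
\end{cases} \tag{1.2}
$$

The first line is the rate for known $\phi$. We know of no earlier counterpart of the other two. They arise because an uncertainty of size $\eta$ in $\phi$ makes the problem regular, with Fisher information of order $\eta^{\alpha-2}$ per observation. The logarithm comes from the times at which $e_{t-1}$ is close to zero, so that the coefficient hardly matters.

Section 2 defines the estimators. Section 3 proves the upper and lower bounds. Section 4 evaluates the rates in an example, and Section 5 concludes.

## 2. Notations and estimation procedure

All sequences, including $e_t$, are zero for $t\le0$. Write

$$
\mathbf e_{t-1}=(e_{t-1},\dots,e_{t-p})^\top,\quad g_t=g(t/T,X_t),\quad (A_\phi x)_t=x_t-\sum_{k=1}^p\phi_k(t/T)x_{t-k}.
$$

The loss is $\|g'-g\|_T=T^{-1}\sum_{t\le T}|g'_t-g_t|$. Primes on $g$ and $\phi$ denote candidate functions.

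Let $\mathcal G$ be a Hölder ball of order $\beta>0$ on $[0,1]^D$, where the Hölder norm includes the supremum norm. Fix $\varrho>0$. Let $\mathcal P$ consist of the $\phi$ whose components lie in a Hölder ball of order $s>0$ and which satisfy $1-\sum_k\phi_k(u)z^k\neq0$ for $|z|<1+\varrho$ and all $u\in[0,1]$. Both classes are compact in the supremum norm. They have $y$-nets of log-cardinality at most $Cy^{-D/\beta}$ and $Cy^{-1/s}$, respectively (Kolmogorov and Tikhomirov, 1961).

Put

$$
s_0=\min(s,1),\qquad \kappa=\max(1/s,D/\beta),\qquad \eta=T^{-1/(\alpha+\kappa)}.
$$

We call the third line of (1.2) the *logarithmic case*. Let $J=\eta^{-1}\log T$ in that case and $J=\eta^{\alpha-2}$ otherwise. Then $\delta=(TJ)^{-\beta/(2\beta+D)}$. Define also

$$
\delta_0=(T\eta^{\alpha-2})^{-\beta/(2\beta+D)},\qquad K=\delta^{-D/\beta}=TJ\delta^2,\qquad K_0=\delta_0^{-D/\beta}=T\eta^{\alpha-2}\delta_0^2 .
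$$

We have $T\eta^\alpha=\eta^{-\kappa}$ and $\delta\le\delta_0=\eta^{(2+\kappa)/(2+D/\beta)}\le\eta$. The quantities $K$, $K_0$ and $T\delta$ grow polynomially in $T$. Let $\mathcal N_0$ and $\mathcal N$ be minimal $\delta_0$- and $\delta$-nets of $\mathcal G$.

Cut time into consecutive blocks of length $L=\lceil\log^2T\rceil$. For $i$ modulo 4, let $\mathcal T_i$ be the set of times $t>p$ whose block number is congruent to $i$.

*Step 1. The preliminary estimator.* For each $i$, minimize

$$
\max_{t\in\mathcal T_{i+2}}|(A_{\phi'}(Y-g'))_t|\quad\text{over }(g',\phi')\in\mathcal G\times\mathcal P.
$$

Denote the minimum by $\tilde a_i$ and a minimizing coefficient function by $\tilde\phi^{(i)}$. For $t\in\mathcal T_i$, define $(\tilde Ax)_t=(A_{\tilde\phi^{(i)}}x)_t$ and $r_t(g')=(\tilde A(Y-g'))_t$.

*Step 2. The refined estimator.* Let $\psi_b(r)=\operatorname{sgn}(r)1\{|r|>b\}$ and $b_i=\tilde a_i-\eta$. The estimator $\hat g$ minimizes $\sum_iS_i(g')$ over $g'\in\mathcal N_0$, where

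$$
S_i(g')=\max_{g''\in\mathcal N_0}\sum_{t\in\mathcal T_i}\operatorname{sgn}\{(\tilde A(g''-g'))_t\}\,\psi_{b_i}(r_t(g')). \tag{2.1}
$$

*Step 3. The reweighted estimator (logarithmic case only).* Let $\zeta$ be a positive power of $\eta$ with exponent so small that

$$
\delta_0/\eta+\eta^{s_0/2}=O(\zeta^5). \tag{2.2}
$$

Set $k_T=T\eta\zeta^2\log T$ and

$$
N_i(g',b)=\#\{t\in\mathcal T_i:\ |Y_{t-1}-g'_{t-1}|\le\zeta,\ |r_t(g')|>b\}.
$$

Let $b_i^*$ be the largest $b\in\{0,1/T,2/T,\dots\}$ with $N_i(\hat g,b)\ge k_T$, or zero if there is none. The estimator $\hat g^*$ minimizes $\sum_iS_i^*(g')$ over $g'\in\mathcal N$, where

$$
S_i^*(g')=\max_{g''\in\mathcal N}\sum_{t\in\mathcal T_i}\operatorname{sgn}\{(\tilde A(g''-g'))_t\}\,\frac{\psi_{b_i^*}(r_t(g'))}{\zeta+|Y_{t-1}-g'_{t-1}|}. \tag{2.3}
$$

Step 1 is a Chebyshev fit; see Yi and Neykov (2021) for the linear model. The comparisons in (2.1) follow the minimum distance idea of Yatracos (1985), and the sample splitting follows Schick (1986).

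## 3. Main results

Throughout, $T$ is sufficiently large, and $c,C$ are positive constants that do not depend on $T$, $g$ or $\phi$. We use the following conditions.

**(C1)** $g\in\mathcal G$ and $\phi\in\mathcal P$.

**(C2)** The regressors take values in $[0,1]^d$ and are independent of $\{\epsilon_t\}$.

**(C3)** The $\epsilon_t$ are i.i.d. Their density $f$ is even, nonincreasing on $[0,\infty)$, zero outside $(-a,a)$ and locally Lipschitz inside. For some $1\le\alpha<2$, on $(-a,a)$,

$$
c(a-|x|)^{\alpha-1}\le f(x)\le C(a-|x|)^{\alpha-1},\qquad |f'(x)|\le C(a-|x|)^{\alpha-2}\ \text{ a.e.}
$$

**(C4)** Each $X_t$ has a density between $c$ and $C$ on $[0,1]^d$. The strong mixing coefficient of $\{X_t\}$ at lag $k$ is at most $Ck^{-\nu}$, for some $\nu>\max(1,d/\beta)$.

**Remark 3.1.** Condition (C3) covers the uniform law, symmetrically truncated normal laws, and densities proportional to $(a^2-x^2)^{\alpha-1}$. The estimators use $\alpha$, but neither $a$ nor any other feature of $f$. Condition (C4) allows locally stationary regressors but requires no stationary approximation.

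By (C3), for $y\ge0$ and $z$ in any fixed bounded set,

$$
P(|\epsilon_t+z|>y)\asymp(a-y+|z|)_+^\alpha. \tag{3.1}
$$

We also use the inequality of Freedman (1975). If a martingale has increments bounded by $B$ and total conditional variance at most $v$, then its absolute value exceeds $C(\sqrt{vx}+Bx)$ with probability at most $2e^{-x}$.

### 3.1. Asymptotic results on the preliminary estimator

Let $\mathcal F_t=\sigma(\epsilon_j:j\le t)$. In Sections 3.1–3.3 we condition on the regressors.

**Lemma 3.1.** Under (C1)–(C3), the following hold.

(i) $|e_t|\le C$, and $\sum_{t\le T}|x_t|\le C\sum_{t\le T}|(A_\phi x)_t|$ for every sequence $x$.

(ii) For $t>p$, the conditional density of $\mathbf e_{t-1}$ given $\mathcal F_{t-p-1}$ is at most $f(0)^p$.

(iii) Fix $i$, and restart the error recursion from zero at the beginning of every block numbered $i\pm1$ modulo 4. This changes the law of $\{(e_t,\mathbf e_{t-1}):t\in\mathcal T_i\cup\mathcal T_{i+2}\}$ by at most $C/T$ in total variation.

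*Proof.* The companion matrices lie in a compact set on which the spectral radius is below one. Hence their $k_0$-th powers have norm at most $1/4$ for a common $k_0$. By equicontinuity, any product of $k_0$ consecutive companion matrices has norm at most $1/2$. The impulse responses therefore decay geometrically, which gives (i). Part (ii) holds because $\mathbf e_{t-1}$ is a unit triangular affine function of the last $p$ innovations.

For (iii), condition on one retained block. Run the original and restarted recursions with common innovations until $p$ steps before the next retained block. Their states then differ by at most $Ce^{-cL}$. Since $\int|f(x-y)-f(x)|\,dx\le2f(0)|y|$, the laws of the next $p$ values differ by at most $Ce^{-cL}$. After these values the transition laws agree. Summing over the blocks proves (iii). ∎

Under the restarted law, the retained blocks together with their lags are independent, and each has a symmetric distribution.

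**Lemma 3.2.** Assume (C1)–(C3), fix $i$, and put $\gamma_t=|\tilde\phi^{(i)}(t/T)-\phi(t/T)|$. With probability at least $1-C/T$,

$$
a-C\eta\le\tilde a_i\le a,\qquad \sum_{t\le T}\gamma_t^\alpha\le CT\eta^\alpha,\qquad \max_{t\le T}\gamma_t\le C\eta^{s_0/2}. \tag{3.2}
$$

*Proof.* The true pair is a candidate, so $\tilde a_i\le a$. Take an $\eta$-net of $\mathcal G\times\mathcal P$ with at most $\exp(CT\eta^\alpha)$ elements. The element nearest to the minimizer has all its residuals on $\mathcal T_{i+2}$ bounded by $\tilde a_i+C_1\eta$.

For a fixed element $(g',\phi')$, the residual is $\epsilon_t+z'_t$, where

$$
z'_t=(\phi-\phi')(t/T)^\top\mathbf e_{t-1}+(A_{\phi'}(g-g'))_t.
$$

Let $\gamma'_t=|(\phi-\phi')(t/T)|$. The vector $\mathbf e_{t-1}$ is bounded and has a bounded conditional density. Hence $|z'_t|\ge c\gamma'_t$ with conditional probability at least $1/2$. By (3.1),

$$
P(|\epsilon_t+z'_t|>a+C_1\eta\mid\mathcal F_{t-p-1})\ge c(\gamma'_t)^\alpha-C\eta^\alpha.
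$$

Condition successively along the residue class modulo $p+1$ that carries the largest share of $\sum_{\mathcal T_{i+2}}(\gamma'_t)^\alpha$. The probability that no residual exceeds $a+C_1\eta$ in absolute value is at most

$$
\exp\Big\{-c\sum_{t\in\mathcal T_{i+2}}(\gamma'_t)^\alpha+CT\eta^\alpha\Big\}.
$$

A union bound gives $\sum_{\mathcal T_{i+2}}\gamma_t^\alpha\le CT\eta^\alpha$. Likewise, all residuals of a fixed element are bounded by $a-C_2\eta$ with probability at most $\exp(-cC_2^\alpha T\eta^\alpha)$. Taking $C_2$ large gives the lower bound on $\tilde a_i$.

Every block can be shifted by $O(L)$ into a complete block of $\mathcal T_{i+2}$, with each such block used a bounded number of times. The shift changes $\gamma_t$ by $O((L/T)^{s_0})=O(\eta)$. This extends the bound on the sum to all $t$.

Finally, if $y=\max_t\gamma_t$, then $\gamma_t\ge y/2$ for at least $cTy^{1/s_0}$ times. Thus $y^{\alpha+1/s_0}\le C\eta^\alpha$. The last claim follows because $\alpha/(\alpha+1/s_0)\ge s_0/2$. ∎

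Suppose that (3.2) holds for all four $i$, and let $\Delta=g-g'$ with $g'\in\mathcal G$. Then $\sum_{t>p}|(\tilde A\Delta-A_\phi\Delta)_t|\le o(1)\sum_t|\Delta_t|$. By Lemma 3.1(i),

$$
\sum_{t\le T}|\Delta_t|\le C\sum_{t>p}|(\tilde A\Delta)_t|+C. \tag{3.3}
$$

### 3.2. Asymptotic results on the refined estimator

**Theorem 3.1.** Under (C1)–(C3), $\|\hat g-g\|_T\le C\delta_0$ with probability at least $1-C/T$. In particular, $E\|\hat g-g\|_T\le C\delta_0$.

*Proof.* Fix $i$. By Lemma 3.1(iii), we may study $S_i$ under the restarted law. Condition on the preliminary fit, and suppose that it satisfies (3.2). For $g'\in\mathcal N_0$ and $t\in\mathcal T_i$, write

$$
r_t(g')=\epsilon_t+z_t+h_t,\qquad z_t=(\phi-\tilde\phi^{(i)})(t/T)^\top\mathbf e_{t-1},\qquad h_t=(\tilde A(g-g'))_t .
$$

Here $h_t$ is nonrandom and bounded, and $|z_t|\le C\gamma_t=o(1)$.

For $b=b_i$, define

$$
\mu(z)=E\psi_b(\epsilon_t+z)=\int_{b-z}^{b+z}f(x)\,dx.
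$$

This function is odd, nondecreasing and Lipschitz, with $f(b-|z|)\le\mu'(z)\le2f(b-|z|)$. Since $a-b\asymp\eta$, integration gives, for $|z|\le a/4$ and bounded $h$,

$$
c|h|(\eta+|h|)^{\alpha-1}\le|\mu(z+h)-\mu(z)|\le C|h|(\eta+|z|+|h|)^{\alpha-1}. \tag{3.4}
$$

Put

$$
\Lambda_i(g')=\sum_{t\in\mathcal T_i}|h_t|(\eta+|h_t|)^{\alpha-1},\qquad \Omega=T\eta^{\alpha-1}\delta_0 .
$$

Then $\Omega=(K_0T\eta^\alpha)^{1/2}\ge K_0$. Fix $g''$, let $\omega_t$ denote the signs in (2.1), and decompose

$$
\psi_b(r_t)=\{\mu(z_t+h_t)-\mu(z_t)\}+\mu(z_t)+\{\psi_b(r_t)-\mu(z_t+h_t)\}. \tag{3.5}
$$

The third terms are bounded martingale differences. By (3.1) and (3.2), their conditional variances sum to at most $C(T\eta^\alpha+\Lambda_i)$.

For the second terms, the block sums of $\omega_t\mu(z_t)$ are independent. They have mean zero because $\mu$ is odd and each block is symmetric. The squares of their ranges sum to at most

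$$
CL\sum_t\gamma_t^2\le CL(\max_t\gamma_t)^{2-\alpha}\,T\eta^\alpha\le CT\eta^\alpha .
$$

Apply the inequalities of Freedman and Hoeffding, with a union bound over the $e^{CK_0}$ pairs $(g',g'')$. With probability at least $1-C/T$, the last two terms of (3.5) contribute at most $C\Omega+C(\Omega\Lambda_i(g'))^{1/2}$ in absolute value to every sum in (2.1).

Let $g^\circ\in\mathcal N_0$ be nearest to $g$. Its values $h_t^\circ$ satisfy $|h_t^\circ|\le C_3\delta_0$. For any $g'$, consider the times with $|h_t|\le C_3\delta_0$. By (3.4), (3.2) and Jensen's inequality, their contributions to $\Lambda_i$ and to the first term of (3.5) are at most

$$
C\delta_0\sum_t(\eta+\gamma_t)^{\alpha-1}\le C\Omega .
$$

In particular, $S_i(g^\circ)\le C\Omega$.

For general $g'$, choose $g''=g^\circ$. Then $\omega_t=\operatorname{sgn}(h_t-h_t^\circ)$ equals $\operatorname{sgn}h_t$ at all other times. By (3.4),

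$$
S_i(g')\ge c\Lambda_i(g')-C\Omega.
$$

Under the original law, these bounds hold for all four $i$ with probability at least $1-C/T$. The definition of $\hat g$ then gives $\sum_i\Lambda_i(\hat g)\le C\Omega$. Hence $\sum_{t>p}|h_t|\le CT\delta_0$ at $g'=\hat g$, and (3.3) proves the first claim. The second follows because the loss is bounded and $1/T\le\delta_0$. ∎

### 3.3. Asymptotic results on the reweighted estimator

**Theorem 3.2.** Under (C1)–(C4), $E\|\hat g^*-g\|_T\le C\delta$ in the logarithmic case.

*Proof.* We keep the preceding notation, the restarted law and the conditioning. Now $\alpha=p=1$, so (3.4) reads $|\mu(z+h)-\mu(z)|\asymp|h|$. This holds for every $b\in[a/2,a]$. Put $\Delta=g-g'$ and $Q=\sum_{t\le T}|\Delta_t|$.

(i) *The weights.* Convolutions of symmetric unimodal laws are symmetric unimodal. Thus $e_{t-1}$ has a symmetric unimodal density, which is bounded and has bounded support. This density is therefore at least $c$ on a fixed interval $[-x_0,x_0]$. For $W_t=(\zeta+|e_{t-1}+\Delta_{t-1}|)^{-1}$, we obtain

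$$
c\le EW_t\le C\log T,\qquad EW_t^2\le C/\zeta,\qquad EW_t\ge c\log T\ \text{ if }|\Delta_{t-1}|\le x_0/2. \tag{3.6}
$$

Divide $[0,1]^D$ into finitely many cubes on which all members of $\mathcal G$ oscillate by at most $x_0/8$. By (C4) and Chebyshev's inequality, with probability at least $1-C/T$ each cube contains at least $cT$ design points. On this event, for some $c_*>0$,

$$
\|g'-g\|_T\le c_*\quad\Longrightarrow\quad\|g'-g\|_\infty\le x_0/2. \tag{3.7}
$$

(ii) *The threshold.* Let $g'\in\mathcal N_0$ satisfy $Q\le CT\delta_0$. By (3.1), (3.2) and (2.2),

$$
EN_i(g',a)\le C\zeta\sum_{t\in\mathcal T_i}(\zeta\gamma_t+|\Delta_{t-1}|+|h_t|)\le CT\eta\zeta^2\le k_T/2 .
$$

Take $y=C_4\eta\zeta\log T$ with $C_4$ large. By (3.1) and (3.7),

$$
EN_i(g',a-y)\ge cT\zeta y\ge2k_T .
$$

Each count is a sum of independent block counts in $[0,L]$. By Chernoff's bound, it falls on the wrong side of $k_T$ with probability at most $e^{-ck_T/L}$. Since $K_0\le CT\eta\zeta^{10}=o(k_T/L)$, a union bound covers all these $g'$. By Theorem 3.1, they include $\hat g$. As $1/T\le\eta\zeta$, with probability at least $1-C/T$,

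$$
a-C\eta\zeta\log T\le b_i^*\le a. \tag{3.8}
$$

(iii) *The criterion.* Fix $g',g''\in\mathcal N$ and a grid value $b$ in the range (3.8). Split $W_t\psi_b(r_t)$ into a martingale difference and $W_t\mu(z_t+h_t)$. Applying Cauchy–Schwarz to the second part within each block, we bound the variance of the sum in (2.3) by

$$
C\sum_{t\in\mathcal T_i}E\{W_t^2(a-b+|z_t|+|h_t|)\}+CL\zeta^{-2}\sum_{t\in\mathcal T_i}(\gamma_t^2+|h_t|).
$$

Since $W_t^2|z_t|\le\gamma_tW_t+C\zeta^{-2}|\Delta_{t-1}|$, relations (2.2), (3.2) and (3.6) show that this is at most

$$
C(T\eta\log T+L\zeta^{-2}Q).
$$

The independent block sums are bounded by $L/\zeta$. Put $\Omega^*=T\delta\log T$. Then $\Omega^*=(KT\eta\log T)^{1/2}$ and $K\le C\zeta^5\Omega^*$. Apply Freedman's inequality with a union bound over the $e^{CK}$ choices of $(g',g'',b)$. With probability at least $1-C/T$, every sum lies within $C\Omega^*+C\zeta Q$ of its mean.

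If $\Delta_{t-1}=0$, then $E\{W_t\mu(z_t)\}=0$ by symmetry. The weight is $\zeta^{-2}$-Lipschitz in $\Delta_{t-1}$, so in general

$$
|E\{W_t\mu(z_t)\}|\le C\zeta^{-2}\gamma_t|\Delta_{t-1}|\le C\zeta|\Delta_{t-1}|.
$$

The remaining part of the mean is $E[W_t\{\mu(z_t+h_t)-\mu(z_t)\}]$. It has the sign of $h_t$ and magnitude of order $|h_t|EW_t$.

Let $g^\circ\in\mathcal N$ be nearest to $g$. Comparing signs as in Theorem 3.1 gives

$$
\sum_iS_i^*(g^\circ)\le C\Omega^*,\qquad \sum_iS_i^*(g')\ge c\sum_{t>p}|h_t|EW_t-C\Omega^*-C\zeta Q .
$$

Take $g'=\hat g^*$. Using $EW_t\ge c$ and (3.3), we first obtain $Q\le C\Omega^*=o(T)$. Now (3.7) applies, so $EW_t\ge c\log T$ for all $t$. The same inequalities then give $Q\le CT\delta$. The excluded events have probability at most $C/T\le C\delta$. ∎

### 3.4. The minimax lower bound

The main step is to show that a random coefficient function makes the error vector regular under translations.

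**Proposition 3.1.** Assume (C3) and $s<\beta/D$. There are a prior on $\mathcal P$ and a positive, locally Lipschitz density $q$ on $\mathbb R^T$ with the following properties. The mixture law of $(e_1,\dots,e_T)$ is within $C/T$ of $q$ in total variation. Moreover, if $\Delta_t=0$ for $t\le p$, then

$$
\int\frac{(\Delta^\top\nabla q)^2}{q}\le CJ\sum_t\Delta_t^2. \tag{3.9}
$$

The proof bounds the Fisher information of a marginal density by choosing a vector field, an idea of Ball et al. (2003). Our field is weighted by inverse distances to the edge, as in barrier methods for linear programming.

*Proof.* (i) *The prior.* Let $m=\lceil\eta^{-\alpha}\rceil$, so that $m/T\asymp\eta^{1/s}$. Let $w:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For $0\le i\le\lceil T/m\rceil$, draw independent $\theta_i=(\theta_{i0},\theta_{i1})\in\mathbb R^{2p}$ with density

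$$
\pi(\theta)\propto\exp\{-1/(1-|\theta|^2)\}1\{|\theta|<1\}.
$$

Set

$$
\phi(u)=c_0\eta\sum_iw(uT/m-i)\{\theta_{i0}+(uT/m-i)\theta_{i1}\}.
$$

Its Hölder norm is $O(c_0)$ and its supremum norm is $O(c_0\eta)$. Hence $\phi\in\mathcal P$ for small $c_0$.

We make two small modifications to avoid boundary terms. First, with $\tau=T^{-2}$, replace $f$ by the density $\bar f$ that is proportional to $f$ on $|x|\le a-\tau$ and to $f(a-\tau)e^{-(|x|-a+\tau)/\tau}$ elsewhere. Second, use the recursion

$$
e_t=\phi(t/T)^\top\chi_t+\epsilon_t,\qquad \chi_t=(\chi(e_{t-1}),\dots,\chi(e_{t-p}))^\top.
$$

Here $\chi$ is smooth and bounded, $0\le\chi'\le1$, and $\chi(x)=x$ on $[-2a,2a]$. For small $c_0$ we have $|e_t-\epsilon_t|\le\eta$, so the truncation is inactive when all $|\epsilon_t|\le a$. The modifications therefore cost at most $CT\tau^\alpha\le C/T$ in total variation. Let $q$ be the resulting mixture density.

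Write $\ell=\log\bar f$ and $\sigma_t=\max(a-|\epsilon_t|,\tau)$. Then $\ell'$ is odd, $x\ell'(x)\le0$, and $|\ell'(\epsilon_t)|\le C/\sigma_t$. For every $y>0$,

$$
P(\sigma_t\le y)\le Cy^\alpha,\qquad E\min(\sigma_t^{-2},y^{-2})\le C\max(y,\tau)^{\alpha-2}. \tag{3.10}
$$

(ii) *Reduction to one window.* Differentiating under the integral gives

$$
\Delta^\top\nabla\log q(e)=E\Big[\sum_th_t\ell'(\epsilon_t)\Bigm|e\Big],\qquad h_t=\Delta_t-\sum_k\phi_k(t/T)\chi'(e_{t-k})\Delta_{t-k}.
$$

We have $|h_t|\le\bar h_t:=\sum_{k=0}^p|\Delta_{t-k}|$, which vanishes for $t\le p$. Within $\{1,\dots,T\}$, define

$$
B_i=\{t:|t/m-i|<1\},\qquad B_i^\circ=\{t:-1/2\le t/m-i<1/2\}.
$$

Let $\mathcal H_i$ be generated by $e$ and all $\theta_j$ with $j\ne i$. Put

$$
Z_i=E\Big[\sum_{t\in B_i^\circ}h_t\ell'(\epsilon_t)\Bigm|\mathcal H_i\Big].
$$

The windows $B_i$ with even $i$ are disjoint. Given $e$ and the odd-indexed parameters, the even-indexed parameters are thus independent, with densities proportional to $\pi(\theta_i)\prod_{j\in B_i}\bar f(\epsilon_j)$. It follows that, for even $i$, $Z_i$ is also the conditional expectation given $e$ and the odd-indexed parameters. It depends on $e$ only up to the end of $B_i$.

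Now $\ell'(\epsilon_t)$ has mean zero given the parameters and the past. Hence the $Z_i$ with even $i$ are orthogonal, and the same holds for odd $i$. By Jensen's inequality, the left side of (3.9) is at most $2\sum_iEZ_i^2$. It suffices to prove

$$
EZ_i^2\le CJ\sum_{t\in B_i^\circ}\bar h_t^2 . \tag{3.11}
$$

Fix $i$, and write $\theta=\theta_i$, $\mathcal H=\mathcal H_i$ and $x_j=j/m-i$. Sums over $j$ now range over $B_i$. We have

$$
\epsilon_j=\xi_j-v_j^\top\theta,\qquad v_j=c_0\eta\,w(x_j)(\chi_j^\top,x_j\chi_j^\top)^\top,
$$

where $\xi_j$ and $v_j$ are $\mathcal H$-measurable, and $|v_j|\le\eta$ for small $c_0$.

The terms $h_t\ell'(\epsilon_t)1\{\sigma_t>\eta\}$ are martingale differences. By (3.10), they contribute at most $C\eta^{\alpha-2}\sum\bar h_t^2$ to $EZ_i^2$.

For the other terms, let $\mathcal E_t=\{|\xi_t|\ge a-2\eta\}\in\mathcal H$. Then

$$
\{\sigma_t\le\eta\}\subset\mathcal E_t\subset\{\sigma_t\le3\eta\}.
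$$

On $\mathcal E_t$, the function $\ell'(\epsilon_t)$ does not change sign as $\theta$ varies. Put $n=\sum_j1_{\mathcal E_j}$. By Cauchy–Schwarz, the remaining contribution is at most

$$
C\sum_{t\in B_i^\circ}\bar h_t^2\,E\big[n1_{\mathcal E_t}\{E(\ell'(\epsilon_t)\mid\mathcal H)\}^2\big]. \tag{3.12}
$$

(iii) *Integration by parts.* Fix $t\in B_i^\circ$ with $t>p$. Let $V=V(\theta)\in\mathbb R^{2p}$ attain

$$
R_t=\min_V\Big\{|V|^2+\sum_j\rho_j^2\Big\},\qquad \rho_j=\frac{1\{j=t\}-v_j^\top V}{\sigma_j}. \tag{3.13}
$$

With $\mathbf M=I+\sum_jv_jv_j^\top/\sigma_j^2$, the normal equations are $\mathbf MV=v_t/\sigma_t^2$. For fixed $\mathcal H$, the field $V$ is Lipschitz in $\theta$, and $\nabla_\theta\sigma_j=\iota_jv_j$ almost everywhere, with $|\iota_j|\le1$. Differentiating the normal equations yields

$$
\operatorname{div}V=-2\sum_j\iota_j\rho_j\,\frac{v_j^\top\mathbf M^{-1}v_j}{\sigma_j^2}.
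$$

The fractions are nonnegative and sum to at most $2p$. Hence $|\operatorname{div}V|\le4pR_t^{1/2}$.

The conditional density $\varpi$ of $\theta$ given $\mathcal H$ is Lipschitz and compactly supported, so $\int\operatorname{div}(V\varpi)=0$. This identity gives

$$
E[\ell'(\epsilon_t)\mid\mathcal H]=E\Big[\sum_j\ell'(\epsilon_j)\sigma_j\rho_j+\operatorname{div}V+V^\top\nabla\log\pi(\theta)\Bigm|\mathcal H\Big]. \tag{3.14}
$$

Define

$$
N=\sum_j1\{\sigma_j\le3\eta\},\qquad F=\sum_j\ell'(\epsilon_j)1\{\sigma_j>3\eta\}v_j,
$$

$$
\Xi=1+N+|F|^2+|\nabla\log\pi(\theta)|^2.
$$

In (3.14), the terms with $\sigma_j\le3\eta$ have total absolute value at most $C(NR_t)^{1/2}$. On $\mathcal E_t$ they include $j=t$, so the other terms sum to $-V^\top F$. The square of the integrand in (3.14) is therefore at most $C\Xi R_t$ on $\mathcal E_t$. Since $n$ is $\mathcal H$-measurable and $n\le N$, (3.12) shows that (3.11) follows from

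$$
E(\Xi^2R_t)\le CJ. \tag{3.15}
$$

(iv) *Moments of $\Xi$.* The variable $N$ is binomial with mean at most $Cm\eta^\alpha\le C$. Given the parameters, $F$ is a martingale with bounded increments and total conditional variance at most $Cm\eta^2\eta^{\alpha-2}\le C$. The score of $\pi$ has all moments. Thus every moment of $\Xi$ is bounded uniformly in $T$.

Let $\Xi^0$ be $\Xi$ recomputed after replacing $\epsilon_{t-p},\dots,\epsilon_t$ by zero. This alters $p+1$ bounded terms of $N$ and of $F$. Because $\sum_k|\phi_k|\le1/2$, it changes each later $v_j$ by at most $C\eta2^{-(j-t)/p}$. Hence $N$ and $F$ change by at most $C$, and $\Xi\asymp\Xi^0$.

(v) *A bound on $R_t$.* Put $U_j=\eta^2/\sigma_j^2$ and

$$
G=\min_P\Big\{P(0)^2+P'(0)^2+\sum_{j\ne t}U_jP(x_j)^2\Big\},
$$

where $P$ ranges over the affine functions with $P(x_t)=1$. Clearly $G\ge c$. In (3.13), try $V=0$ and

$$
V=\frac{(P(0)\chi_t^\top,\ P'(0)\chi_t^\top)^\top}{c_0\eta|\chi_t|^2}.
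$$

The second choice has $v_t^\top V=1$ and $|v_j^\top V|\le C|P(x_j)|/|\chi_t|$. Therefore

$$
R_t\le\min\{\sigma_t^{-2},\ CG/(\eta|\chi_t|)^2\}. \tag{3.16}
$$

We claim that $EG^{3/5}\le C$. Let $j^*$ maximize $|\epsilon_j|$ over $B_i\setminus\{t\}$. Put

$$
U^*=U_{j^*},\qquad U'=1+\sum_{j\ne t,j^*}U_j,\qquad d_*=|x_{j^*}-x_t|.
$$

The choice $P=1$ gives $G\le U'+U^*$. The choice with $P(x_{j^*})=0$ gives $G\le4U'/d_*^2$. Hence

$$
G\le U'+2(U^*U')^{1/2}/d_*.
$$

By (3.10), $\sum_jP(U_j>y)\le Cy^{-\alpha/2}$. So $U^*$ has bounded moments of every order below $1/2$. The second largest value $U^{**}$ satisfies $P(U^{**}>y)\le Cy^{-\alpha}$. Also,

$$
U'\le1+\sum_jU_j1\{U_j\le1\}+U^{**}\sum_j1\{U_j>1\}.
$$

The first sum has bounded mean because $\alpha<2$, and the second has bounded moments of all orders. By Hölder's inequality, $U'$ has bounded moments of every order below one.

By exchangeability, $j^*$ is uniform and independent of $(U^*,U')$. Since $B_i^\circ$ is nonempty, $|B_i|\ge m/3$, so $Ed_*^{-3/5}\le C$. Finally,

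$$
E(U^*U')^{3/10}\le\{E(U^*)^{9/20}\}^{2/3}\{E(U')^{9/10}\}^{1/3}\le C.
$$

This proves the claim. Another use of Hölder's inequality gives

$$
E\{(\Xi^0)^2G^{1/2}\}\le C. \tag{3.17}
$$

(vi) *Proof of (3.15).* None of $\Xi^0$, $G$ and $\chi_t$ involves $\epsilon_t$. Integrating over $\epsilon_t$ and using (3.10) and (3.16), we get

$$
E(\Xi^2R_t)\le C\eta^{\alpha-2}E\big\{(\Xi^0)^2G^{1/2}\max(|\chi_t|,\tau)^{\alpha-2}\big\}.
$$

The part of the last expectation with $|\chi_t|>a/4$ is bounded by (3.17).

On $\{|\chi_t|\le a/4\}$, we have $\chi_t=\mathbf e_{t-1}$ and $|\epsilon_{t-k}|\le a/2$ for $1\le k\le p$. There $G\le4G^0$, where $G^0\le G$ is computed with these $p$ innovations replaced by zero. Neither $\Xi^0$ nor $G^0$ involves them. Given the parameters and the other innovations, $\mathbf e_{t-1}$ has density at most $\bar f(0)^p$. By (3.17), this part is at most

$$
C\int_{x\in\mathbb R^p,\ |x|\le a}\max(|x|,\tau)^{\alpha-2}\,dx .
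$$

The integral is bounded if $p+\alpha>2$, and it is $O(\log T)$ if $p=\alpha=1$. This proves (3.15) and the proposition. ∎

**Theorem 3.3.** Under (C2)–(C4), with $\delta$ given by (1.2),

$$
c\delta\le\inf_{\check g}\ \sup_{g\in\mathcal G,\ \phi\in\mathcal P}E\|\check g-g\|_T\le C\delta .
$$

The lower bound holds for every $f$ satisfying (C3), even if $f$ and the law of the regressors are known.

*Proof.* The upper bound follows from Theorems 3.1 and 3.2.

For the lower bound, place of order $K$ disjoint cubes of side $b=\delta^{1/\beta}$ in $[1/2,1]\times[0,1]^d$. Let $\varphi_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to the $j$th cube. For small $c_1$, all functions $c_1\delta\sum_j\omega_j\varphi_j$ with $\omega_j\in\{0,1\}$ belong to $\mathcal G$. Put $n_j=\sum_t\varphi_j(t/T,X_t)$.

If $s\ge\beta/D$, take $\phi=0$. Splitting the integral at distance $2|y|$ from the edges, (C3) gives

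$$
\int\{f^{1/2}(x-y)-f^{1/2}(x)\}^2dx\le C|y|^\alpha.
$$

In this case $\delta^\alpha=K/T$.

If $s<\beta/D$, use the prior of Proposition 3.1. Integrating $\nabla q^{1/2}$ along a segment, (3.9) gives

$$
\int\{q^{1/2}(x-\Delta)-q^{1/2}(x)\}^2dx\le CJ\sum_t\Delta_t^2.
$$

In this case $J\delta^2=K/T$.

In either case, given the regressors, changing $\omega_j$ changes the law of the responses in total variation by at most

$$
d_j=C(c_1n_jK/T)^{1/2}+C/T.
$$

The two-point bound, applied to each coordinate as in Assouad's lemma, shows that the Bayes risk is at least

$$
\frac{c_1\delta}{2T}\sum_jE\{n_j(1-d_j)\}. \tag{3.18}
$$

Since $J\delta\le C$, we have $Tb^D=T/K\ge cb^{-\beta}$. Condition (C4) gives $En_j\asymp T/K$. The covariance inequality for bounded mixing variables gives

$$
\operatorname{Var}n_j\le CTb\Big\{b^d+\sum_{k\ge1}\min(b^d,k^{-\nu})\Big\}\le C(T/K)b^{-d/\nu}\le C(T/K)^2.
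$$

Thus $En_j^{3/2}\le C(T/K)^{3/2}$. For small $c_1$, each summand in (3.18) is at least $cT/K$. The Bayes risk is therefore at least $c\delta$. ∎

**Remark 3.2.** If $\phi$ is known, the proof of Theorem 3.1 applies with $\mathcal P=\{\phi\}$ and $\kappa=D/\beta$. The lower bound with $\phi=0$ matches it. The first line of (1.2) is therefore the oracle rate, and it is attainable with unknown $\phi$ if and only if $s\ge\beta/D$.

## 4. Numerical illustration

**Example.** Take $\beta=2$ and $d=1$, as in Li and Li (2020), whose refined estimator has rate $T^{-1/3}$. The table gives the exponents $r$ in $T^{-r}$, computed from the formulas above. For $\alpha=p=1$ and $s<1$, the minimax rate has the additional factor $(\log T)^{-1/3}$.

| $\alpha$ | $s$ | Preliminary rate $\eta$ | Minimax rate for $g$ | Known $\phi$ |
|---|---|---|---|---|
| 1 | 1/4 | 1/5 | 2/5 | 1/2 |
| 1 | 1/2 | 1/3 | 4/9 | 1/2 |
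| 1 | $\ge1$ | 1/2 | 1/2 | 1/2 |
| 3/2 | 1/4 | 2/11 | 4/11 | 2/5 |
| 3/2 | 1/2 | 2/7 | 8/21 | 2/5 |
| 3/2 | $\ge1$ | 2/5 | 2/5 | 2/5 |

With uniform innovations and Lipschitz coefficients, the whole surface $g$ can be estimated at rate $T^{-1/2}$. As $s$ decreases to zero, the exponent decreases continuously to $1/3$.

## 5. Conclusion

For the bounded innovations of (C3), we have found the exact minimax rate for the regression function in model (1.1). Using the edge of the innovation law always gives a polynomial improvement over the kernel rate. Not knowing the coefficient functions has a polynomial cost precisely when their smoothness is below $\beta/(d+1)$.

The estimators search over nets, and they require the function classes and $\alpha$ to be known. We have not addressed fast computation or adaptation. The upper bounds are for average absolute error, and they use symmetry to remove the bias caused by the fitted coefficients. The rate for one-sided innovations remains open.
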